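# A Short Proof of Minimax Optimality for Deep Neural Network Classifiers Under Localized Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu, Shang and Cheng introduced a divide-and-conquer deep neural network (DNN) classifier for smooth decision boundaries along which the noise exponent varies. Their main theorem asserts that its excess risk is minimax optimal up to logarithms. We give a short proof that needs no chaining, peeling or local convergence theorem. Its only probabilistic step is one symmetrization, and it bounds the expected excess risk without an exceptional event. Hölder and compositional boundaries are covered by the same argument. We also correct the statement. The asserted rate holds when the smoothness is at least the dimension of the boundary, or when the noise exponent is constant. In the remaining Hölder case no classifier attains it, and we show that the same DNN classifier attains the true minimax rate, which is set by the largest noise exponent.

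## 1 Introduction

Classification with a smooth decision boundary is a standard test of statistical optimality. For a $\beta$-smooth boundary in $[0,1]^d$ and noise exponent $\kappa$, the benchmark rate of Mammen and Tsybakov (1999) is $n^{-s(\kappa)}$, where

$$
s(\kappa)=\frac{\kappa+1}{\kappa+2+\rho\kappa},\qquad \rho=\frac{d-1}{\beta}. \tag{1.1}
$$

Kim, Ohn and Kim (2021) obtained a slower rate for DNN classifiers. Under two-sided margin conditions with a single exponent, the benchmark was reached up to logarithms by Tsybakov and van de Geer (2005) using penalized series estimators, and by Meyer (2023) using networks with discretized weights.

Hu, Liu, Shang and Cheng (2022), henceforth HLSC, let the exponent vary along the boundary. Theirs is the only proof we know in that generality. It derives a modulus of continuity for the empirical process from a bracketing-entropy inequality and peeling. It then proves a local theorem involving two noise exponents, and shows that, on an event of high probability, the global empirical risk minimizer is also a minimizer in every cell. This paper makes two contributions.

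- We prove the convergence theorem without any of these steps. We use the margin condition in a linear form, with a different coefficient in each cell. Linear inequalities can be summed, so the minimizing property is used once, for the global classifier. Network weights are unrestricted, and the size constraints of HLSC are met.
- We determine when the rate stated by HLSC is correct. The exponent $s(\kappa)$ decreases in $\kappa$ when $\rho>1$, and the slowest cell is then the one with the largest noise exponent. A matching lower bound shows that this cannot be avoided.

We quote two general facts about ReLU networks, an approximation rate and a VC-dimension bound. Neither involves a data distribution, and HLSC likewise quote approximation and capacity bounds. Apart from these and Sauer's lemma, the upper bound is proved from scratch.

The grid and the parallel architecture are due to HLSC. Our symmetrization lemma is a variant of Lemmas 4 and 5 of Zhivotovskiy and Hanneke (2018), who build on Wegkamp (2003), Lecué and Mitchell (2012), and Liang, Rakhlin and Sridharan (2015). Linearizing a margin condition is a standard device, and Bousquet and Zhivotovskiy (2021) observed that classical VC arguments suffice for nearly optimal rates under a global margin condition. What we add is the cell-dependent offset and its summation.

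Statements and theorem numbers of HLSC refer throughout to the arXiv version of July 2022. We make no claim about the wording of the journal version.

## 2 Preliminary

We write $a\lesssim b$ if $a\le Cb$ for large $n$, and $a\asymp b$ if also $b\lesssim a$. The symbols $\tilde O$ and $\tilde\Theta$ denote the same two relations up to powers of $\log n$. Constants depend only on the fixed parameters in the assumptions, never on the distribution, the point or the cell. The Lebesgue measure of $A$ is $|A|$.

### 2.1 Binary classification

Let $d\ge2$ and $U=[0,1]^{d-1}$. Write a feature vector as $x=(u,v)\in U\times(0,1]$, discarding the null set $v=0$. The labels $y=\pm1$ are equally likely, and the conditional densities $p,q$ of $x$ are bounded by $c_0$. Let $P$ be the law of $(x,y)$, and let $P_n$ be the empirical measure of $n$ independent observations.

A set $G$ predicts the label $1$ on $G$. Its 0-1 risk is $R(G)$ and its empirical risk is $R_n(G)$. With $G^*=\{p\ge q\}$, its excess risk is

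$$
\mathcal E(G)=R(G)-R(G^*)=\frac12\int_{G\triangle G^*}|p-q|.
$$

### 2.2 Smooth boundary assumption

For $f:U\to\mathbb R$, put $G_f=\{(u,v):v\le f(u)\}$ and $\mathcal E(f)=\mathcal E(G_f)$. The set $G_f$ is unchanged if $f$ is replaced by its truncation $\bar f$ to $[0,1]$.

Let $k$ be the largest integer strictly below $\beta$. The $\beta$-Hölder norm is the sum of the sup norms of all derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. We assume $G^*=G_{f^*}$ with $f^*\in\mathcal H$. Except in the compositional setting of Section 4, $\mathcal H$ is the set of functions $U\to[0,1]$ with $\beta$-Hölder norm at most $R_0$, and $\rho=(d-1)/\beta$.

### 2.3 Separation assumption

Let $K(u)\in(0,\infty]$ be the noise exponent at the boundary point above $u$, and let $\gamma=1/K$. The localized conditions are as follows.

- **(M1)** There are $t_0\in(0,1]$ and $C_0$ such that, whenever $0<|v-f^*(u)|<t_0$,
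$$
C_0^{-1}|v-f^*(u)|^{\gamma(u)}\le |p-q|(u,v)\le C_0|v-f^*(u)|^{\gamma(u)}.
$$
- **(M2)** There are $\alpha\in(0,1]$ and $C_K$ such that $|\gamma(u)-\gamma(u')|\le C_K\|u-u'\|^\alpha$ on $U$.

As in the proofs of HLSC, (M1) applies on both sides of the boundary. They state (M2) as Hölder continuity of $K$ on the graph of $f^*$. This implies our version, possibly with a smaller $\alpha$, because $f^*$ is Hölder continuous and $K$ has a positive minimum. No lower bound on $|p-q|$ is assumed away from the boundary.

Set $\kappa^-=\min K$, $\kappa^+=\max K$ and $\Gamma=1/\kappa^-$. Formulas with an infinite exponent are read as limits. Let $\mathcal P(\mathcal H,K)$ be the class of laws satisfying Sections 2.1–2.3.

### 2.4 DNN in classification

Let $\sigma(t)=\max\{t,0\}$. Denote by $\mathcal N(N,L,S)$ the ReLU networks on $U$ with width at most $N$, at most $L$ hidden layers, and at most $S$ nonzero parameters. The choice $S=\infty$ gives fully connected networks. We use two published results.

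- **(F1)** (Jiao, Shen, Lin and Huang, 2023, Corollary 3.1, extending Lu, Shen, Yang and Zhang, 2021.) Let $g$ on $[0,1]^t$ have $\beta$-Hölder norm at most $R_0$. For all integers $a,b\ge1$, some ReLU network of width at most $Ca\log(2a)$ and depth at most $Cb\log(2b)$ is uniformly within $C(ab)^{-2\beta/t}$ of $g$. Here $C=C(t,\beta,R_0)$.
- **(F2)** (Bartlett, Harvey, Liaw and Mehrabian, 2019.) For a fixed ReLU architecture with $W\ge2$ parameters and $L$ layers, with skip connections allowed, the sets on which the output is positive form a class of VC dimension $O(WL\log W)$.

Both are governed by one number, which we call the *capacity* of $\mathcal N(N,L,S)$:

$$
T=L\min\{N^2L,\,S\}.
$$

For fully connected networks, $T=(NL)^2$. To exclude degenerate shapes, we always require $c_1\le N,L\le n$ and $S\ge c_1L$, for a sufficiently large constant $c_1$ depending on $\mathcal H$.

## 3 Main results – the minimax rate

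### 3.1 Localized scales

Define a resolution and a separation level at each $u\in U$ by

$$
\epsilon(u)=n^{-1/(1+2\gamma(u)+\rho)},\qquad \lambda(u)=\epsilon(u)^{\gamma(u)}.
$$

They are chosen so that

$$
\frac{\epsilon(u)^{-\rho}}{n\lambda(u)}=\lambda(u)\epsilon(u)=n^{-s(K(u))}. \tag{3.1}
$$

Since $s'(\kappa)=(1-\rho)/(\kappa+2+\rho\kappa)^2$, the largest of these local rates is

$$
r_n:=\max_{u\in U} n^{-s(K(u))}=
\begin{cases}n^{-s(\kappa^-)},&\rho\le1,\\ n^{-s(\kappa^+)},&\rho>1.\end{cases} \tag{3.2}
$$

Note that $r_n\ge1/n$. Network sizes will be expressed through

$$
\Lambda_n:=\max_{u\in U}\epsilon(u)^{-\rho}=n^{\rho\kappa^+/(\kappa^++2+\rho\kappa^+)}.
$$

Take an integer $M$ with $(\log n)^{1/\alpha}\lesssim M=\tilde O(1)$, and divide $U$ into $J=M^{d-1}$ closed cubes $D_j$ of side $1/M$. Pick any $z_j\in D_j$, and write $\epsilon_j=\epsilon(z_j)$ and $\lambda_j=\lambda(z_j)$. By (M2), $\gamma$ varies by $O(1/\log n)$ on $D_j$. Since $1/n\le\epsilon_j\le1$, it follows that

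$$
\epsilon_j^{\gamma(u)}\asymp\lambda_j\quad\text{and}\quad\epsilon(u)\asymp\epsilon_j\qquad(u\in D_j). \tag{3.3}
$$

This is the only use of (M2).

### 3.2 The global estimator

Assign a local family $\mathcal F^{(j)}=\mathcal N(N_j,L_j,S_j)$ to each cell. Move every face of $D_j$ inward by $n^{-2}$ to obtain a cube $Q_j=\prod_i[a_{ji},b_{ji}]$. The remainder $Q_0=U\setminus\bigcup_{j\ge1}Q_j$ satisfies $|Q_0|\le2(d-1)M/n^2\le1/n$ for large $n$.

Let $\mathcal F_n$ consist of all functions

$$
f=\sum_{j=1}^J\sigma\big(1-\sigma(1-f_j)-w_j\big),\qquad f_j\in\mathcal F^{(j)}, \tag{3.4}
$$

where $w_j(u)=n^2\sum_i[\sigma(a_{ji}-u_i)+\sigma(u_i-b_{ji})]$. We have $w_j=0$ on $Q_j$ and $w_j\ge1$ outside $D_j$. The $j$th summand therefore equals $\bar f_j$ on $Q_j$ and vanishes outside $D_j$. This gives the only property of the construction needed for the risk bound.

- **(P)** For each $j\ge1$, the sets $G_f$ and $G_{f_j}$ coincide above $Q_j$.

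Computing $w_j$ takes $2(d-1)$ units, and a nonnegative value passes through a layer using one unit. Hence (3.4) is a ReLU network with depth, width and sparsity at most

$$
L_n=\max_jL_j+2,\qquad N_n=\sum_j(N_j+2d),\qquad S_n=\sum_jS_j+O(JL_n). \tag{3.5}
$$

The estimator $\hat f_n$ is any measurable minimizer of $R_n(G_f)$ over $f\in\mathcal F_n$.

### 3.3 Global convergence

**Theorem 3.1.** *Assume (M1) and (M2), and let the local families have capacities $T_j=\tilde\Theta(\epsilon_j^{-\rho})$. Then*

$$
\sup_{P\in\mathcal P(\mathcal H,K)}\mathbb E\,\mathcal E(\hat f_n)=\tilde O(r_n).
$$

*In particular, if $\beta\ge d-1$ or $K$ is constant, the bound is*

$$
\tilde O\Big(n^{-\frac{(\kappa^-+1)\beta}{(\kappa^-+2)\beta+(d-1)\kappa^-}}\Big). \tag{3.6}
$$

*The local families can be taken fully connected, with*

$$
N_nL_n\lesssim\Lambda_n^{1/2}=n^{\frac{\kappa^+(d-1)/2}{(\kappa^++2)\beta+(d-1)\kappa^+}}.
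$$

**Remark 3.2 (Relation to HLSC).** Theorem 3.9 of HLSC asserts (3.6) with $N_nL_n\lesssim\Lambda_n^{1/2}\log^{d+1}n$. Their local sizes are covered by Theorem 3.1. Indeed, if $\kappa_j^\pm$ are the extreme values of $K$ on $D_j$, they take

$$
(N_jL_j)^2\asymp n^{\frac{\rho\kappa_j^+(\kappa_j^-+1)}{(\kappa_j^-+2)(\kappa_j^++1)+\rho\kappa_j^+(\kappa_j^-+1)}}\log^4n.
$$

This has order $\epsilon_j^{-\rho}\log^4n$, because $1/\kappa_j^\pm=\gamma(z_j)+O(1/\log n)$. Any way of joining the local networks that satisfies (P), with $|Q_0|\le1/n$, can replace (3.4). Their choice $M=\log n$ corresponds to $\alpha=1$.

HLSC assert (3.6) for every $\beta$. The next result shows that $r_n$ is the correct rate for each profile $K$, so the restriction in Theorem 3.1 is necessary.

**Theorem 3.3.** *Let $K$ satisfy (M2), and let $R_0\ge1$, $c_0\ge2$ and $C_0\ge2^{1+\Gamma}$. There is $c>0$ such that, for large $n$, every classifier $\hat G$ satisfies*

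$$
\sup_{P\in\mathcal P(\mathcal H,K)}P^n\Big(\mathcal E(\hat G)\ge c\,r_n(\log n)^{-(d-1)/\alpha}\Big)\ge c.
$$

*If $K$ is constant, the logarithm can be omitted.*

**Remark 3.4 (Rough boundaries).** If $\beta<d-1$ and $\kappa^-<\kappa^+$, then $r_n$ exceeds (3.6) by a power of $n$. Thus (3.6) fails for every classifier, both in expectation and in probability. For example, take $d=3$, $\beta=1$ and $K(u)=1+u_1$. The exponent in (3.6) is $2/5$, whereas the minimax exponent is $3/8$. The step of HLSC that requires $\rho\le1$ is the last one in their Section 7.5, where every local rate is bounded by the rate at $\kappa^-$.

## 4 Main results – compositional boundaries

Following Schmidt-Hieber (2020) and HLSC, now let $\mathcal H$ consist of the functions

$$
f^*=h_l\circ\cdots\circ h_0,\qquad h_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}},\quad d_0=d-1,\quad d_{l+1}=1.
$$

Each component of $h_i$ depends on at most $t_i$ variables and has $\beta_i$-Hölder norm at most $R_0$. Other bounded intermediate domains reduce to unit cubes by rescaling. Put $\bar\beta_i=\beta_i\prod_{k>i}\min\{\beta_k,1\}$. The effective dimension and smoothness $(d^*,\beta^*)$ are a pair $(t_i,\bar\beta_i)$ that maximizes $t_i/\bar\beta_i$. We define $s$, $\epsilon$, $\lambda$, $r_n$ and $\Lambda_n$ as before, with $\rho=d^*/\beta^*$.

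**Theorem 4.1.** *Assume (M1) and (M2), and let $T_j=\tilde\Theta(\epsilon_j^{-\rho})$. Then $\sup_{P\in\mathcal P(\mathcal H,K)}\mathbb E\,\mathcal E(\hat f_n)=\tilde O(r_n)$. If $\beta^*\ge d^*$ or $K$ is constant, this is*

$$
\tilde O\Big(n^{-\frac{(\kappa^-+1)\beta^*}{(\kappa^-+2)\beta^*+\kappa^-d^*}}\Big).
$$

*The sizes can be chosen as $L_n\asymp\log n$, $N_n\asymp\Lambda_n\log^{d-1}n$ and $S_n\asymp\Lambda_n\log^dn$.*

This is Theorem 4.2 of HLSC with the same correction. The correction cannot be dropped in general, since $l=0$ is the Hölder case.

## 5 Discussion

The proof separates the roles of the assumptions. Condition (M1) turns excess risk into an integral of a power of the boundary error. Condition (M2) allows that power to be frozen on each of polylogarithmically many cells. The networks enter only through their approximation error and the number of ways they can label $2n$ points. In particular, the theorems remain valid for subfamilies, such as networks with bounded or discretized weights, provided that they retain the approximation property.

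Some limitations of HLSC remain. The architecture depends on $K$, the loss is the 0-1 loss, and computing the minimizer is not addressed. We have not optimized the logarithmic factors.

## 6 Technical details

*Road map.* Lemma 6.1 restates (F1) and (F2) in terms of capacity. Lemma 6.2 integrates (M1), and Lemma 6.3 is the probabilistic step. Section 6.4 combines them to prove Theorem 3.1. The lower bound in Section 6.6 is not used for the upper bounds.

### 6.1 Network capacity

**Lemma 6.1.** *Let $\mathcal N=\mathcal N(N,L,S)$ have capacity $T$.*

*(a) Every $f^*\in\mathcal H$ is uniformly within $\tilde O(T^{-1/\rho})$ of a member of $\mathcal N$.*

*(b) The sets $G_f$, $f\in\mathcal N$, label any $2n$ points in at most $\exp(\tilde O(T))$ ways.*

*Proof.* (a) A network of width $N'$ and depth $L$ has at most $(d+2)N'^2L$ parameters. So $\mathcal N$ contains $\mathcal N(N',L,\infty)$ for $N'=\min\{N,\lfloor\sqrt{S/((d+2)L)}\rfloor\}$, and $(N'L)^2\asymp T$. Apply (F1) with the largest $a,b$ permitted by this width and depth. They exist because $c_1$ is large, and they satisfy $ab\gtrsim N'L/\log^2n$.

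(b) Each member has at most $W=(d+2)T/L$ nonzero parameters, among $O(n^3)$ positions. The depth and the nonzero positions can therefore be chosen in $n^{O(W)}$ ways. For each choice, $v-f(u)$ is computed by a fixed architecture with $O(W)$ parameters and at most $L+1$ layers. By (F2), the complements of the sets $G_f$ have VC dimension $V\lesssim T\log n$. By Sauer's lemma, they give at most $(2n+1)^V$ labelings. ∎

### 6.2 Excess risk and boundary error

Write $\delta_f=|\bar f-f^*|$.

**Lemma 6.2.** *Under (M1), uniformly over measurable $f$,*

$$
\mathcal E(f)\asymp\int_U\delta_f(u)^{1+\gamma(u)}\,du.
$$

*Proof.* Above $u$, the set $G_f\triangle G^*$ is an interval of length $\delta=\delta_f(u)\le1$ with an endpoint at $f^*(u)$. If $\delta\le t_0$, the integral of $|p-q|$ over this interval is within a factor $C_0$ of $\delta^{1+\gamma(u)}/(1+\gamma(u))$. If $\delta>t_0$, the integral lies between $t_0^{1+\Gamma}/(C_0(1+\Gamma))$ and $c_0$, while $\delta^{1+\gamma(u)}$ lies between $t_0^{1+\Gamma}$ and $1$. Now integrate over $u$. ∎

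### 6.3 Stochastic error

The classes to which we apply the next lemma have finite-dimensional Borel parametrizations, so their suprema are universally measurable.

**Lemma 6.3.** *Let $\mathcal L$ be a class of $\{-1,0,1\}$-valued functions with at most $e^V$ distinct restrictions to any $2n$ points. For $0<\mu\le1$,*

$$
\mathbb E\sup_{\ell\in\mathcal L}\big\{(P-P_n)\ell-2\mu P|\ell|\big\}\le\frac{4V}{\mu n}.
$$

*Proof.* With $\psi=\ell-\mu|\ell|$, the expression in braces equals $(P-P_n)\psi-\mu(P+P_n)|\ell|$. Let $(Z_i')$ be an independent copy of the sample $(Z_i)$, and put

$$
A_i=\psi(Z_i')-\psi(Z_i),\qquad B_i=|\ell(Z_i')|+|\ell(Z_i)|.
$$

Then $A_i^2\le4B_i^2\le8B_i$. Exchanging $Z_i$ and $Z_i'$ changes the sign of $A_i$ and preserves $B_i$. By Jensen's inequality, the expectation is therefore at most

$$
\frac1n\,\mathbb E\sup_{\ell}X_\ell,\qquad X_\ell=\sum_{i=1}^n(\xi_iA_i-\mu B_i),
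$$

where the $\xi_i$ are independent uniform signs. Condition on both samples. There are then at most $e^V$ distinct variables $X_\ell$. Since $\cosh t\le e^{t^2/2}$, each satisfies

$$
\mathbb E_\xi\, e^{\mu X_\ell/4}\le\exp\sum_i\Big(\frac{\mu^2A_i^2}{32}-\frac{\mu^2B_i}{4}\Big)\le1.
$$

Bounding the maximum of the exponentials by their sum, and using Jensen's inequality again, gives $\frac\mu4\mathbb E_\xi\max_\ell X_\ell\le V$. ∎

### 6.4 Global convergence – proof of Theorem 3.1

The excess loss of $f$ is $\ell_f(x,y)=y\,(\mathbf 1_{G^*}(x)-\mathbf 1_{G_f}(x))$. Thus $P\ell_f=\mathcal E(f)$, and $\hat f_n$ minimizes $P_n\ell_f$ over $\mathcal F_n$. Put $\ell_{f,j}=\ell_f\mathbf 1\{u\in Q_j\}$ for $0\le j\le J$.

*Approximation.* By Lemma 6.1(a) and (P), there is a nonrandom $\tilde f\in\mathcal F_n$ with $\delta_{\tilde f}=\tilde O(\epsilon_j)$ on each $Q_j$, $j\ge1$. By (3.3) and (3.1), $\delta_{\tilde f}^{1+\gamma}=\tilde O(\lambda_j\epsilon_j)=\tilde O(r_n)$ there. Since $|Q_0|\le r_n$, Lemma 6.2 gives

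$$
\mathcal E(\tilde f)=\tilde O(r_n). \tag{6.1}
$$

*Linear margin inequality.* For $\delta,\gamma\ge0$ and $\epsilon>0$ we have $\epsilon^\gamma\delta\le\delta^{1+\gamma}+\epsilon^{1+\gamma}$, as one sees by comparing $\delta$ with $\epsilon$. By (3.3) and (3.1), this gives $\lambda_j\delta_f\lesssim\delta_f^{1+\gamma}+r_n$ on $Q_j$. Also $P|\ell_{f,j}|\le c_0\int_{Q_j}\delta_f$. Summing over $j$ and applying Lemma 6.2, we obtain a constant $C_1\ge1$ such that, for every $f$,

$$
\sum_{j=1}^J\lambda_jP|\ell_{f,j}|\le C_1\big(\mathcal E(f)+r_n\big). \tag{6.2}
$$

*Fluctuations.* For $j\ge1$, set $\mu_j=\lambda_j/(4C_1)\le1$ and

$$
\Delta_j=\sup_{f\in\mathcal F_n}\big\{(P-P_n)\ell_{f,j}-2\mu_jP|\ell_{f,j}|\big\}.
$$

By (P), the supremum may equally be taken over $\mathcal F^{(j)}$. Lemmas 6.1(b) and 6.3, followed by (3.1), give

$$
\mathbb E\Delta_j\le\tilde O\Big(\frac{\epsilon_j^{-\rho}}{n\lambda_j}\Big)=\tilde O(r_n). \tag{6.3}
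$$

*Summation.* Using $P_n\ell_{\hat f_n}\le P_n\ell_{\tilde f}$ and (6.2),

$$
\begin{aligned}
\mathcal E(\hat f_n)&=P_n\ell_{\hat f_n}+\sum_{j=0}^J(P-P_n)\ell_{\hat f_n,j}\\
&\le P_n\ell_{\tilde f}+(P+P_n)\{u\in Q_0\}+\sum_{j=1}^J\Delta_j+\tfrac12\big(\mathcal E(\hat f_n)+r_n\big).
\end{aligned}
$$

Rearrange and take expectations. By (6.1), (6.3) and $J=\tilde O(1)$,

$$
\mathbb E\,\mathcal E(\hat f_n)\le2\mathcal E(\tilde f)+\frac{4c_0}{n}+2\sum_{j=1}^J\mathbb E\Delta_j+r_n=\tilde O(r_n).
$$

The bound (3.6) follows from (3.2).

For the size claim, take a common depth $L$ with $c_1\le L=\tilde O(1)$, and set $S_j=\infty$ and $N_j=\lceil\epsilon_j^{-\rho/2}/(JL)\rceil$. Each $\epsilon_j^{-\rho}$ lies between a fixed positive power of $n$ and $\Lambda_n\le n^{\rho/(1+\rho)}$. So these shapes are allowed, $T_j\asymp\epsilon_j^{-\rho}/J^2$, and (3.5) gives $N_nL_n\lesssim\Lambda_n^{1/2}$. ∎

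### 6.5 Compositional structure – proof of Theorem 4.1

The boundary class entered the preceding proof only through (F1), in Lemma 6.1(a). It suffices to extend (F1) to compositions, with error $O((ab)^{-2/\rho})$. We use the telescoping argument of Schmidt-Hieber (2020, Lemma 3).

Approximate every component of $h_i$ by (F1) and truncate it to $[0,1]$. This gives a network $\tilde h_i$ with error $O((ab)^{-2\beta_i/t_i})$. The composition $\tilde h_l\circ\cdots\circ\tilde h_0$ has width $O(a\log(2a))$ and depth $O(b\log(2b))$.

Replace $h_0,h_1,\dots,h_l$ by their approximations in that order. At step $i$, the outer map $h_l\circ\cdots\circ h_{i+1}$ is Hölder continuous with exponent $\prod_{k>i}\min\{\beta_k,1\}$. The output therefore changes by $O((ab)^{-2\bar\beta_i/t_i})$, which is $O((ab)^{-2/\rho})$. Summing over $i$ proves the extension, and with it the risk bound.

For the sizes, take a common depth $L\asymp\log n$ and set

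$$
N_j=\Big\lceil\frac{\epsilon_j^{-\rho}}{\sum_k\epsilon_k^{-\rho}}\,\Lambda_n\log^{d-1}n\Big\rceil,\qquad S_j=N_jL.
$$

By (3.3), $\Lambda_n\lesssim\sum_k\epsilon_k^{-\rho}\le J\Lambda_n$. Hence $T_j=N_jL^2=\tilde\Theta(\epsilon_j^{-\rho})$, and (3.5) gives the stated orders. ∎

### 6.6 Lower bound – proof of Theorem 3.3

We use Assouad's method with boundary bumps, as in Mammen and Tsybakov (1999). A change of variable in $v$ ensures that (M1) holds and that the classes remain balanced.

*Boundaries.* Take $M=\lceil(\log n)^{1/\alpha}\rceil$, or $M=1$ if $K$ is constant. Let $z$ attain the maximum in (3.2), let $D$ be a cell containing $z$, and write $\epsilon=\epsilon(z)$ and $\lambda=\lambda(z)$. By (3.1) and (3.3),

$$
\lambda\epsilon=r_n,\qquad \lambda^2\epsilon^{1+\rho}=1/n,\qquad \epsilon^{\gamma(u)}\asymp\lambda\quad(u\in D).
$$

Place $m\asymp\epsilon^{-\rho}/J$ disjoint cubes $U_1,\dots,U_m$ of side $\epsilon^{1/\beta}$ in $D$. Each has volume $\epsilon^\rho$. Fix a nonzero smooth function $\phi$ with $0\le\phi\le1$, supported in the interior of $U$, and let $\phi_k$ be its translated and dilated copy on $U_k$. For $\omega\in\{0,1\}^m$, put

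$$
f_\omega=\tfrac12+\epsilon\sum_{k=1}^m\omega_k\phi_k.
$$

The derivatives of order $i$ of $f_\omega-\frac12$ are $O(\epsilon^{1-i/\beta})$, so its $\beta$-Hölder norm is bounded. After multiplying $\phi$ by a small constant, every $f_\omega$ lies in $\mathcal H$.

*Distributions.* Let $I=[\frac12-2\epsilon,\frac12+2\epsilon]$. For given $\omega$ and $u$, let $\tau$ be the continuous bijection of $[0,1]$ that is the identity outside $I$, maps $f_\omega(u)$ to $\frac12$, and is affine on the two remaining intervals. Its slopes lie in $[\frac12,2]$. Using left derivatives at the corners and $\operatorname{sign}(0)=0$, define

$$
g_\omega(u,v)=\tfrac12\operatorname{sign}\big(\tfrac12-\tau(v)\big)\,\big|\tfrac12-\tau(v)\big|^{\gamma(u)}\,\tau'(v).
$$

Then $|g_\omega|\le1$, and substitution gives $\int_0^1g_\omega\,dv=0$. So $p=1+g_\omega$ and $q=1-g_\omega$ are densities bounded by $2$, with $\{p\ge q\}=G_{f_\omega}$. The slope bounds give (M1) with constant $2^{1+\Gamma}$. The resulting law $P_\omega$ therefore belongs to $\mathcal P(\mathcal H,K)$.

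*Testing.* Suppose $\omega$ and $\omega'$ differ only in coordinate $k$. Then $g_\omega=g_{\omega'}$ outside $U_k\times I$, and both are $O(\lambda)$ on that set. Since $|\sqrt{1+t}-1|\le|t|$ for $|t|\le1$, the squared Hellinger distance satisfies

$$
H^2(P_\omega,P_{\omega'})\le\int_{U_k\times I}(|g_\omega|+|g_{\omega'}|)^2\lesssim\lambda^2\epsilon^{1+\rho}=1/n.
$$

By Le Cam's inequality, there is a constant $c_2>0$ such that

$$
\int\min\{dP_\omega^n,dP_{\omega'}^n\}\ge\tfrac12\big(1-H^2/2\big)^{2n}\ge4c_2. \tag{6.4}
$$

*Loss.* Let $\mathcal E_{\omega,k}(G)$ be the integral of $|g_\omega|$ over the part of $G\triangle G_{f_\omega}$ above $U_k$. Every point between the graphs of $f_\omega$ and $f_{\omega'}$ belongs to $G\triangle G_{f_\omega}$ or to $G\triangle G_{f_{\omega'}}$. On the middle half of each vertical segment between the graphs, both $|g_\omega|$ and $|g_{\omega'}|$ are $\gtrsim(\epsilon\phi_k(u))^{\gamma(u)}$. Hence, for every $G$,

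$$
\mathcal E_{\omega,k}(G)+\mathcal E_{\omega',k}(G)\gtrsim\lambda\epsilon\int\phi_k^{1+\Gamma}\asymp r_n\epsilon^\rho.
$$

Fix $\theta\asymp r_n\epsilon^\rho$ so that this sum is always at least $2\theta$. The events $\{\mathcal E_{\omega,k}(\hat G)\ge\theta\}$ and $\{\mathcal E_{\omega',k}(\hat G)\ge\theta\}$ then cover the sample space. By (6.4), their probabilities under $P_\omega^n$ and $P_{\omega'}^n$, respectively, sum to at least $4c_2$.

Let $\nu_\omega$ be the number of $k$ with $\mathcal E_{\omega,k}(\hat G)\ge\theta$. Summing over $k$ and averaging over $\omega$ shows that $\mathbb E_\omega\nu_\omega\ge2c_2m$ for some $\omega$. Since $\nu_\omega\le m$, we get $P_\omega^n(\nu_\omega\ge c_2m)\ge c_2$. On this event,

$$
\mathcal E(\hat G)\ge c_2m\theta\asymp r_n/J.
$$

Since $J=M^{d-1}$, both claims follow. ∎
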